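\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\uG}{\underline G}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Optimal Liquidity Provision and the Timing of Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much liquidity should a small investor supply at the best quotes if orders arrive in clusters, on a schedule, or with advance notice? We answer this at the leading order for small spreads, frequent orders, and small total profits, given a martingale mid price and a position limit. Preferences are general, and the order flow only has to satisfy a moment condition. Up to the limit, the optimal position is proportional to the running minimum of a Gittins index. For constant spread and volatility, we obtain closed forms for renewal flows, with and without price impact, and for Poisson flows that are partly known in advance. In the Poisson case, knowing the sides of all orders doubles the welfare gain. Knowing their times multiplies it by a factor that diverges logarithmically as the spread vanishes.
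\end{abstract}

\section{Introduction}

Liquidity providers are paid for waiting. They buy from one trader at the bid, carry the price risk for a while, and sell to another trader at the ask. The reward for this round trip is fixed by the spread, whereas its risk grows with its duration. The timing of incoming orders therefore matters, and it is often partly predictable: trades cluster \cite{ER}, execution algorithms follow schedules, and fast traders invest in anticipating the next order.

Classical inventory models \cite{HS,AS} use Poisson arrivals. K\"uhn and Muhle-Karbe \cite{KMK}, building on \cite{KS}, allow for random arrival rates. They study a small investor who places limit orders at the best quotes and may also use market orders. For small spreads and frequent orders, they show that her optimal monetary position after a purchase is
\begin{equation}\label{kmk}
\frac{2\eps_t\alpha^{(2)}_t}{\gamma\sigma_t^2}.
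\end{equation}
Here, $2\eps_t$ is the relative spread, $\alpha^{(2)}_t$ the arrival rate of buy orders, $\sigma_t$ the volatility, and $\gamma$ her absolute risk aversion. In their limit, however, the rates are almost constant from one order to the next, so that the flow is still locally Poisson. We ask what replaces the arrival rate if it changes as quickly as orders arrive, or does not exist at all. In particular, what is it worth to know when orders will come?

We keep the market of \cite{KMK}, with its martingale mid price and bounded coefficients, and fix a position limit $K$. Call an order a \emph{reversal} if it is on the opposite side of its predecessor. We assume that the expected number of reversals is large, but small compared to the inverse spread, and impose a uniform integrability condition on this number. Otherwise, the order flow and the investor's information about it are arbitrary. The relevant quantity then turns out to be the \emph{Gittins index}
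\begin{equation}\label{introG}
G_t=\esssup_{\rho}\frac{E[\text{spread earned from a reversal in }(t,\rho]\mid\F_t]}{E[\int_t^\rho\sigma_s^2\,ds\mid\F_t]},
\end{equation}
where $\rho>t$ runs through the stopping times that do not exceed the time of the next order. Let $\uG_t$ be the lowest value of the index since the last order. At the leading order, it is optimal to be long after sell orders and short after buy orders, with a position of size
\begin{equation}\label{introb}
K\wedge\frac{\uG_t}{\gamma}.
\end{equation}
The reason is an asymmetry between the two uses of market orders. A share bought at the bid can be resold at the bid without losing the spread. In contrast, a share bought at the ask has already cost all it can earn. Between orders, the position therefore only shrinks, and each share comes with the option to abandon it. The index measures revenue per unit of risk when this option is used optimally. The corresponding certainty equivalent gain is
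\begin{equation}\label{w}
w=E\left[\int_0^T h(\uG_t)\sigma_t^2\,dt\right],\qquad h(g)=\max_{0\le y\le K}\Big(gy-\frac\gamma2y^2\Big).
\end{equation}
Below the position limit, $h(g)=g^2/2\gamma$. The welfare formula of \cite{KMK} is a special case.

For constant spread and volatility, and orders independent of the price, these formulas can be evaluated in two settings. For \emph{renewal flows}, the hazard rate of the durations has to be ``ironed'' into a decreasing function. Clustering raises welfare, and can even change its order of magnitude. Regularity is worthless: equally spaced orders yield the same leading-order gain as Poisson orders.

For \emph{Poisson flows known in advance}, sides and times have very different values. If the arrival rates are of order $\eps^{-\vartheta}$, $\vartheta\in(0,1)$, the gain found in \cite{KMK} is asymptotically multiplied by
\[
2\ \text{ (sides known)},\qquad (1-\vartheta)\log\tfrac1\eps\ \text{ (times known)},\qquad 2(1-\vartheta)\log\tfrac1\eps\ \text{ (both known)}.
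\]
The logarithm appears because a round trip of known duration $x$ is worth an amount proportional to $1/x$, as long as the limit does not bind. We also determine the multiplier for every notice period. Seeing orders $2\eps/(\gamma\sigma^2K)$ time units early already quadruples the gain, although this is a vanishing fraction of the mean time between trades.

Non-Poisson arrivals have been studied before in specific models. For Hawkes flows, Cartea, Jaimungal, and Ricci \cite{CJR} derive approximate quotes, and Jusselin \cite{J} characterizes optimal ones through a viscosity solution; see also \cite{CG} for decisions in discrete time. Fodra and Pham \cite{FP} treat a Markov renewal model with a fixed order size and no market orders. A\"it-Sahalia and Sa\u glam \cite{ASa} give a market maker an imperfect signal about the coming order flow.\footnote{Advance knowledge of \emph{prices} is a different problem, compare \cite{BDR}. Here, the mid price remains a martingale for the investor.} Our approach requires no state variables, and covers general flows and utilities with one formula. The index goes back to Gittins \cite{G}, and its running minimum is a standard tool for bandit and monotone control problems \cite{EK,BE}. What we add is the reduction of liquidity provision to a problem of that type, and the consequences described above.

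The model favors the investor: her limit orders are filled in full, and she faces neither fees nor latency. The value of advance information, in particular, rests on large fills. Our general result also excludes price impact. For renewal flows we include it, and find that it acts as an endogenous position limit.

Section 2 describes the model, Section 3 states the results, and Section 4 contains their proofs. Price impact is treated in Section 5.

\section{Model}

\subsection{Limit Order Market}

Fix a horizon $T>0$. For each small $\eps>0$, we are given a filtered probability space satisfying the usual conditions, with a Brownian motion $W$. The filtration and all processes may depend on $\eps$. The safe asset is constant. The risky asset has bid and ask prices $(1\mp\eps_t)S_t$, where
\[
dS_t=S_t\sigma_t\,dW_t,\quad S_0>0,\qquad \eps_t=\eps\mathcal E_t .
\]
We write $a_t=\eps_tS_t$ for the absolute half-spread.

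\begin{assumption}\label{A1}
For some $C_0$ independent of $\eps$, the predictable processes $\sigma$ and $\mathcal E$ take values in $[1/C_0,C_0]$. Moreover, $\mathcal E$ is a continuous semimartingale whose finite variation part and quadratic variation are $C_0$-Lipschitz in time.
\end{assumption}

Other traders' sell and buy orders are counted by adapted, nonexplosive counting processes $N^{(1)}$ and $N^{(2)}$ without common jumps. Orders at or after $T$ are ignored. Let $N$ be the number of orders in $(0,T)$ and $T_1<\dots<T_N$ their times. Set $T_0=0$, $T_k=T$ for $k>N$, and $I_k=(T_k,T_{k+1}]$. Let $\xi_k=1$ if the $k$-th order is a sell order and $\xi_k=-1$ otherwise, with $\xi_0=1$ and $\xi_k=\xi_N$ for $k>N$. We also write $\xi_t=\xi_k$ for $t\in I_k$. Reversals are counted by
\[
R_t=\#\{k\ge1:\ T_{k+1}\le t,\ \xi_{k+1}\ne\xi_k\},\qquad r=E[R_T].
\]

\begin{assumption}\label{A2}
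As $\eps\to0$, we have $r\to\infty$ and $\eps r\to0$. The family $(R_T/r)^2$, indexed by $\eps$, is uniformly integrable.
\end{assumption}

For arrival rates of order $\eps^{-\vartheta}$, the two limits amount to the condition $\vartheta\in(0,1)$ of \cite{KMK}.

Trading is modeled as in \cite{KMK}. A strategy consists of nonnegative predictable processes $(M^B,M^S,L^B,L^S)$. The first two are the cumulative market buy and sell orders. They are nondecreasing, start at zero, and may jump from the left and from the right. The last two are the sizes of the limit orders at the bid and the ask. The investor starts with cash $x_0$ and holds
\[
\varphi_t=M^B_t-M^S_t+\int_0^{t-}L^B\,dN^{(1)}-\int_0^{t-}L^S\,dN^{(2)}
\]
shares. Her monetary position is $\beta_t=\varphi_tS_t$. With $M=M^B+M^S$, integration by parts in the self-financing condition gives the liquidation wealth
\begin{equation}\label{X}
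X_t=x_0+\int_0^t\varphi\,dS+\int_0^{t-}a\,(L^BdN^{(1)}+L^SdN^{(2)})-\int_0^ta\,dM-a_t|\varphi_t|.
\end{equation}
Integrals of $a$ against $M$ or $\varphi$ are Riemann--Stieltjes integrals.

\subsection{Preferences}

The investor maximizes $E[U(X_T)]$. Neither $U$ nor $x_0$ depends on $\eps$.

\begin{assumption}\label{A3}
$U:\mathbb R\to[-\infty,\infty)$ is concave and nondecreasing. For some $\ell>0$, it is finite and twice continuously differentiable on $[x_0-2\ell,\infty)$, with $U'(x_0)>0>U''(x_0)$.
\end{assumption}

This covers the utilities of \cite{KMK}, as well as power and logarithmic utility if $x_0>0$. We set $\gamma=-U''(x_0)/U'(x_0)$ and fix a position limit $K\in(0,\infty)$, independent of $\eps$.

\begin{definition}
A strategy is \emph{admissible} if $|\beta_t|\le K$ for all $t$.
\end{definition}

\section{Main Results}

A \emph{boundary} is an adapted, left-continuous process $b$ with values in $[0,K]$ that vanishes on $[0,T_1]$ and is nonincreasing on each $I_k$. Let $\B$ be the set of boundaries. The \emph{policy with boundary $b$} posts the limit orders
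\begin{equation}\label{L}
L^B=K/S-\varphi,\qquad L^S=K/S+\varphi,
\end{equation}
and uses the smallest market orders that keep $|\beta|\le b$.\footnote{Any excess from a fill is passed on immediately, at the price at which it was acquired. This makes the limit orders predictable even if the new value of the boundary is not.} That is,
\begin{equation}\label{phi}
\varphi_t=\xi_k\inf_{T_k<s\le t}b_s/S_s,\qquad t\in I_k .
\end{equation}
If wealth ever falls to $x_0-\ell$, the policy liquidates and stops trading.

The \emph{index} is the optional process $G$, constructed in Lemma \ref{index}, that satisfies
\begin{equation}\label{G}
G_\tau=\esssup_{\tau<\rho\le T_{k+1}}\frac{E[\int_{(\tau,\rho]}2\eps_s\,dR_s\mid\F_\tau]}{E[\int_\tau^\rho\sigma_s^2\,ds\mid\F_\tau]}\qquad\text{on }\{T_k\le\tau<T_{k+1}\}
\end{equation}
for all stopping times $\tau$ and $k\ge1$. Set $\uG=0$ on $[0,T_1]$,
\[
\uG_t=\inf_{T_k\le s<t}G_s\quad(t\in I_k,\ k\ge1),\qquad b^*=K\wedge\frac{\uG}\gamma,
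\]
and define $w$ by \eqref{w}.

\begin{theorem}\label{main}
Under Assumptions \ref{A1}--\ref{A3}, the following hold as $\eps\to0$.
\begin{enumerate}
\item[(i)] The policy with boundary $b^*$ is admissible and satisfies $E[U(X_T)]=U(x_0+w)+o(w)$.
\item[(ii)] Every family of admissible strategies satisfies $E[U(X_T)]\le U(x_0+w)+o(w)$.
\item[(iii)] If equality holds in (ii), then $w^{-1}\int_0^T(\beta_t-\xi_tb^*_t)^2\,dt\to0$ in probability.
\end{enumerate}
Moreover, $C^{-1}\eps^2r^2\le w\le C\eps r$ for some constant $C$ and all small $\eps$.
\end{theorem}

We call a family \emph{optimal at the leading order} if equality holds in (ii).

Let us first compare this with \eqref{kmk}. Suppose that $R$ has an intensity $\pi$, and set $g_t=2\eps_t\pi_t/\sigma_t^2$. If the $N^{(i)}$ have intensities $\alpha^{(i)}$, then $\pi=\alpha^{(2)}$ after a sell order and $\pi=\alpha^{(1)}$ after a buy order. Thus $g/\gamma$ is the size of the myopic position of \cite{KMK}.

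\begin{proposition}\label{myopic}
If $R$ has an intensity, then $w\le E[\int_0^Th(g_t)\sigma_t^2dt]$. Equality holds if and only if $K\wedge g/\gamma$ agrees $P\otimes dt$-a.e.\ with a boundary, and it then agrees with $b^*$.

Suppose further, as in \cite{KMK}, that $\alpha^{(i)}=\lambda^{(i)}\eps^{-\vartheta}$ with $\vartheta\in(0,1)$, and that $\lambda^{(i)},\sigma,\mathcal E$ are continuous, bounded, bounded away from zero, and independent of $\eps$. Then Assumption \ref{A2} holds, and $w\sim E[\int_0^Tg_t^2\sigma_t^2dt]/2\gamma$ for every $K$.
\end{proposition}

For example, let $\sigma$ and $\mathcal E$ be constant. Then the myopic rule remains valid for linear Hawkes flows with constant base rates and nonincreasing kernels, since their intensities only decay between orders.

Next, we turn to the \emph{renewal model}. Here, $\sigma$ is a fixed constant and $\mathcal E=1$. Orders arrive at the times $t_k=(D_0+\dots+D_{k-1})/n$, where $n\to\infty$ and $\eps n\to0$. The $D_k>0$ are i.i.d.\ with a fixed distribution function $F$ and mean one. Order $k+1$ is a reversal if $e_k=1$, where the $e_k$ are i.i.d.\ Bernoulli with fixed mean $p\in(0,1]$. The durations, the $e_k$, the first side, and $W$ are independent, and the filtration is generated by $W$ and the orders. Let
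\[
H(x)=\int_0^x(1-F(y))\,dy,\qquad g_0=\frac{2\eps pn}{\sigma^2},\qquad w_0=\frac{g_0^2\sigma^2T}{2\gamma}.
\]
Denote by $\Lambda:[0,1]\to[0,1]$ the least concave majorant of the points $(H(x),F(x))$, $x\in[0,\infty]$, and by $\Lambda'$ its left derivative.\footnote{With the axes interchanged, these points form the total time on test curve. The same construction is used to estimate monotone failure rates \cite{BBBB}.}

\begin{theorem}\label{renewal}
In the renewal model, the policy with boundary $b_t=K\wedge g_0\Lambda'(H(n(t-T_k)))/\gamma$, $t\in I_k$, $k\ge1$, is optimal at the leading order. Moreover,
\[
w\sim\sigma^2T\int_0^1h(g_0\Lambda'(u))\,du,\qquad \frac w{w_0}\to\chi:=\int_0^1\Lambda'(u)^2\,du\in[1,\infty].
\]
We have $\chi=1$ if and only if $E[D_0-x\mid D_0>x]\le1$ whenever $F(x)<1$.
\end{theorem}

Timing thus has value exactly if a quiet spell can increase the expected remaining wait. Consider Weibull durations with shape $s$, whose hazard rate is proportional to $x^{s-1}$. For $s\ge1$, we have $\chi=1$. For $s<1$, $\Lambda'\circ H$ is the hazard rate. This gives $\chi=\Gamma(1/s)\Gamma(2-1/s)$ for $1/2<s<1$, and $\chi=\infty$ for $s\le1/2$. Since $h(g)\asymp g^2\wedge g$, the gain for $s<1/2$ is of order $(\eps n)^{1/(1-s)}$ instead of $(\eps n)^2$.

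Finally, consider the \emph{Poisson model}. Again, $\sigma$ is a fixed constant and $\mathcal E=1$. The processes $W,N^{(1)},N^{(2)}$ are independent, and $N^{(i)}$ is a Poisson process on $[0,\infty)$ with rate $\alpha^{(i)}=\lambda^{(i)}\eps^{-\vartheta}$, for constants $\lambda^{(i)}>0$ and $\vartheta\in(0,1)$. Set
\[
\alpha=\alpha^{(1)}+\alpha^{(2)},\qquad w_{\rm P}=\frac{2\eps^2\alpha^{(1)}\alpha^{(2)}T}{\gamma\sigma^2},\qquad d=\frac{2\eps}{\gamma\sigma^2K}.
\]
In the natural filtration, $w\sim w_{\rm P}$, as in \cite{KMK}. We enlarge this filtration in three ways.

\begin{theorem}\label{notice}
In the Poisson model, the following hold as $\eps\to0$.
\begin{enumerate}
\item[(i)] If the sequence of sides is known from the start, then $w\sim2w_{\rm P}$.
\item[(ii)] If the arrival times are known from the start, then $w\sim(1-\vartheta)\log(1/\eps)\,w_{\rm P}$.
\item[(iii)] If the orders up to time $t+\delta$ are known at time $t$, for any $\delta=\delta(\eps)\ge0$, then
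\[
w\sim\Phi\Big(\frac{\delta\wedge\alpha^{-1}}d\Big)w_{\rm P},\qquad
\Phi(c)=\begin{cases}1+4c-c^2,&c\le1,\\ 4+2\log c,&c\ge1.\end{cases}
\]
\end{enumerate}
\end{theorem}

The proof of (iii) also yields an explicit policy that is optimal at the leading order. After a trade, let $\alpha'$ be the arrival rate on the opposite side. If the next order is already visible, at distance $x\le\delta$, hold $K(1\wedge d/x)$ if it is a reversal, and nothing otherwise. If no order is visible, hold
\begin{equation}\label{y0}
y_0=\frac{2\eps}{\gamma\sigma^2(\delta+1/\alpha')}
\end{equation}
until one appears. Then keep the position if that order is a reversal, and close it otherwise.

\section{Proofs}

The proof of Theorem \ref{main} has three parts. We first show, path by path, that a strategy essentially earns the spread only on the smallest position it has held since the previous order. This leads to a quadratic problem over boundaries, which we solve exactly. We then transfer the solution to expected utility.

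Throughout, $\eps$ is small, and $C$ denotes constants that depend neither on $\eps$ nor on the strategy. For $b\in\B$, set
\[
A^b_t=\int_{(0,t]}2\eps_sb_s\,dR_s,\qquad J(b)=E[A^b_T]-\frac\gamma2\|b\|^2,\qquad\text{where }\|f\|^2=E\int_0^Tf_t^2\sigma_t^2\,dt.
\]
For a given strategy, we write $m=\int\beta\sigma\,dW$.

\subsection{Two Approximation Results}

For a continuous process $Z$, let $\osc_kZ$ be its oscillation on $[T_k,T_{k+1}]$, and
\[
\Theta(Z)=|Z_T|+\osc_0Z+\sum_{k\ge1:\ \xi_{k+1}\ne\xi_k}\osc_kZ .
\]
Suppose $Z=\int f\,dQ$, where $Q$ is a continuous semimartingale with $C$-Lipschitz finite variation part and quadratic variation. Doob's inequality on each $I_k$ gives $E\sum_k(\osc_kZ)^2\le C\|f\|^2$. Since $\Theta$ contains $R_T+1$ oscillations, the Cauchy--Schwarz inequality yields
\begin{equation}\label{osc}
E[\Theta(Z)]\le C\sqrt r\,\|f\|.
\end{equation}
By Assumption \ref{A1}, this applies to $Q=\int\sigma\,dW$, to $Q=\mathcal E$, and to $Q=\int S^{-1}d(\mathcal ES)$. For the last choice, $\varphi\,da=\eps\beta\,dQ$.

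\begin{lemma}\label{upper}
For an admissible strategy, define $b\in\B$ by $b_t=\inf_{T_k<s<t}(\xi_k\beta_s)^+$ on $I_k$, $k\ge1$. Then
\begin{equation}\label{pyth}
\beta^2\ge b^2+(\beta-\xi b)^2\qquad P\otimes dt\text{-a.e.},
\end{equation}
and $X_T\le x_0+m_T+A^b_T+\Delta$, where $\Delta\ge0$ and $E[\Delta]\le C\eps\sqrt r\,\|\beta\|$.
\end{lemma}

\begin{proof}
At continuity points of $\beta$, either $b=0$ or $0<b\le\xi\beta$. This gives \eqref{pyth}.

Let $L_k$ be the limit order filled at $T_k$, $1\le k\le N$. Then $L_k-(M_{T_k+}-M_{T_k})\le\xi_k(\varphi_{T_k+}-\varphi_{T_k})$. Also, $-|\varphi_T|\le-\xi_{N+1}\varphi_T$. Inserting this into \eqref{X}, we obtain
\begin{equation}\label{dec}
X_T\le x_0+m_T+\sum_{k=0}^N\Pi_k,
\end{equation}
where $\Pi_0=-\xi_1\eps_{T_1}\beta_{T_1}-\int_0^{T_1}a\,dM$ and
\[
\Pi_k=\xi_k\eps_{T_k}\beta_{T_k+}-\xi_{k+1}\eps_{T_{k+1}}\beta_{T_{k+1}}-\int_{T_k+}^{T_{k+1}}a\,dM,\qquad k\ge1.
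\]
Set $y=\xi a\varphi$ and $Z=\int\xi\varphi\,da$. Only market orders are executed inside $I_k$. Hence, integration by parts gives
\[
|(y_t-Z_t)-(y_s-Z_s)|\le\int_s^ta\,dM\qquad\text{for }s<t\text{ in }I_k,
\]
and for $k=0$ this also holds with $s=0$. It follows that $\Pi_0\le|Z_{T_1}|$, and that $\Pi_k\le Z_{T_k}-Z_{T_{k+1}}$ if $k\ge1$ and $\xi_{k+1}=\xi_k$.

Now let $I_k$ end in a reversal, so that $\Pi_k=y_{T_k+}+y_{T_{k+1}}-\int_{T_k+}^{T_{k+1}} a\,dM$. Comparing both values of $y$ with $y_u$, we find
\begin{equation}\label{rev}
\Pi_k\le2\eps_u\xi_k\beta_u+Z_{T_k}-Z_{T_{k+1}}+2\osc_kZ\qquad\text{for all }u\in I_k.
\end{equation}
Choose $u_j\in(T_k,T_{k+1})$ converging to some $u$, with $(\xi_k\beta_{u_j})^+\to b_{T_{k+1}}$. Then $b$ is constant on $(u,T_{k+1}]$. With $Z'=\eps\int b\,d\mathcal E$, which is a pathwise integral because $b$ has finite variation, we get
\[
\limsup_j\eps_{u_j}\xi_k\beta_{u_j}\le\eps_ub_{T_{k+1}}\le\eps_{T_{k+1}}b_{T_{k+1}}+\osc_kZ'.
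\]
Summing over $k$ gives the claim with $\Delta=2\Theta(Z)+2\Theta(Z')$, by \eqref{osc} and $\|b\|\le\|\beta\|$.
\end{proof}

Conversely, every boundary can be implemented with an error of the same size.

\begin{lemma}\label{lower}
Let $b\in\B$, and consider the policy \eqref{L}--\eqref{phi} without its stopping rule. Then $|\beta|\le b$ and
\[
X_t=x_0+m_t-Z_t+A'_{t-},\qquad Z=\int|\varphi|\,da,\quad A'_t=\int_{(0,t]}2\eps_s|\beta_s|\,dR_s .
\]
The process $A^b-A'$ is nondecreasing, and $E[A^b_T-A'_T]\le C\eps\sqrt r\,\|b\|$.
\end{lemma}

\begin{proof}
The cumulative market orders are adapted and left-continuous, hence predictable. Liquidation wealth values long positions at the bid and short positions at the ask. All trades of the policy take place at these prices, except that the old position is closed on the other side of the spread at a reversal. This gives the formula for $X$.

Let $I_k$ end in a reversal. Choose $u_j\in I_k$ converging to some $u$, with $b_{u_j}/S_{u_j}\to|\varphi_{T_{k+1}}|$. Then $\varphi$ is constant on $(u,T_{k+1}]$. As $b$ is nonincreasing on $I_k$,
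\[
b_{T_{k+1}}\le\lim_jb_{u_j}=|\varphi_{T_{k+1}}|S_u\le|\beta_{T_{k+1}}|+\osc_k\int|\varphi|\,dS .
\]
Now sum over the reversals and apply \eqref{osc}.
\end{proof}

\subsection{An Auxiliary Quadratic Problem}

To maximize $J$, we split the position into layers and solve a stopping problem for each. This is the classical link between monotone control and optimal stopping \cite{KaS,EK,BE}. We give the short argument in full.

We use the following result \cite[Chapter II]{E}. If $Y$ is a bounded adapted c\`adl\`ag process on $[0,T]$ without negative jumps, then there is a c\`adl\`ag process $V\ge0$ with $V_\tau=\esssup_{\rho\ge\tau}E[Y_\rho-Y_\tau\mid\F_\tau]$ for all stopping times $\tau$. The supremum is attained at $\rho=\inf\{t\ge\tau:V_t=0\}$.

\begin{lemma}\label{index}
There is an optional process $G$ satisfying \eqref{G} for which $b^*\in\B$, $J(b^*)=w$, and
\begin{equation}\label{gap}
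J(b)\le w-\frac\gamma2\|b-b^*\|^2\qquad\text{for all }b\in\B.
\end{equation}
Moreover, $C^{-1}\eps^2r^2\le w\le C\eps r$.
\end{lemma}

\begin{proof}
\emph{Step 1:} Fix $k\ge1$. For $z\ge0$, let $V^z$ correspond to
\[
Y^z_t=\int_{(0,t]\cap I_k}\big(2\eps_s\,dR_s-z\sigma_s^2\,ds\big).
\]
We have $0\le V^z-V^{z'}\le C(z'-z)$ for $z<z'$. Extending from rational $z$, we can therefore take $V^z_t$ to be c\`adl\`ag in $t$, and continuous and nonincreasing in $z$. For $t\in[T_k,T_{k+1})$, set $G_t=\inf\{z\ge0:V^z_t=0\}\in[0,\infty]$. Then $G_t\le z$ if and only if $V^z_t=0$. In turn, $V^z_\tau=0$ if and only if all ratios in \eqref{G} are at most $z$. Thus $G$ is optional and satisfies \eqref{G}, and $b^*\in\B$.

Started at $T_k$, the optimal stopping time for $Y^z$ is $\tau^z=\inf\{t\ge T_k:V^z_t=0\}\le T_{k+1}$. For $t\in I_k$, we have $t\le\tau^z$ if and only if $G>z$ on $[T_k,t)$. Hence
\begin{equation}\label{level}
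1_{\{\uG_t>z\}}\le1_{\{t\le\tau^z\}}\le1_{\{\uG_t\ge z\}}.
\end{equation}

\emph{Step 2:} For $b\in\B$, let $\rho^z=\inf\{t>T_k:\gamma b_t<z\}\wedge T_{k+1}$. By left-continuity and monotonicity, $t\in I_k$ satisfies $t\le\rho^z$ if and only if $\gamma b_t\ge z$. Fubini's theorem gives
\begin{equation}\label{layer}
\int_{I_k}\Big(2\eps_tb_t\,dR_t-\frac\gamma2b_t^2\sigma_t^2\,dt\Big)=\frac1\gamma\int_0^{\gamma K}Y^z_{\rho^z}\,dz.
\end{equation}
By \eqref{level}, the same identity holds for $b^*$ with $\tau^z$ in place of $\rho^z$. Writing $v_k(z)=E[Y^z_{\tau^z}]$, we conclude that
\[
J(b)\le\frac1\gamma\sum_{k\ge1}\int_0^{\gamma K}v_k(z)\,dz=J(b^*).
\]

\emph{Step 3:} As a supremum of affine functions, $v_k$ is convex, with subgradient $-E\int_{T_k}^{\tau^z}\sigma_t^2dt$ at $z$. Moreover, $0\le v_k(z)\le E[1_{\{T_k<T\}}(2C_0\eps-z\int_{I_k}\sigma_t^2dt)^+]\to0$ as $z\to\infty$. Integrating the subgradient and using \eqref{level} gives
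\[
v_k(z)=E\int_{I_k}(\uG_t-z)^+\sigma_t^2\,dt .
\]
Since $\gamma^{-1}\int_0^{\gamma K}(g-z)^+dz=h(g)$, it follows that $J(b^*)=w$.

The set $\B$ is convex and $J$ is quadratic, so the first-order condition at the maximizer $b^*$ yields \eqref{gap}. Finally, $w\le E[A^{b^*}_T]\le C\eps r$. The lower bound follows by evaluating $J$ at $c\,\eps r1_{(T_1,T]}$ for a small constant $c>0$.
\end{proof}

The next estimate rules out that revenues are concentrated on rare events.

\begin{lemma}\label{tail}
Uniformly in $b\in\B$ and in the event $B$,
\[
E[A^b_T1_B]\le o(1)\big(P(B)+\eps^2r^2\big),\qquad E[(A^b_T)^2]\le o(1)\big(E[A^b_T]+\eps^2r^2\big).
\]
\end{lemma}

\begin{proof}
Let $\Upsilon=\eps R_T1_{\{R_T/r>(\eps r)^{-1/2}\}}$. Assumption \ref{A2} gives $E[\Upsilon^2]=o(\eps^2r^2)$. Since $A^b_T\le C\eps R_T$, we have $A^b_T\le C\sqrt{\eps r}+C\Upsilon$ and $(A^b_T)^2\le C\sqrt{\eps r}\,A^b_T+C\Upsilon^2$. Take expectations, using the Cauchy--Schwarz inequality for $E[\Upsilon1_B]$.
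\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem \ref{main}]
Normalize $U(x_0)=0$ and $U'(x_0)=1$. Since $w\to0$, we have $U(x_0+w)=w+o(w)$. Fix $\eta\in(0,1/4)$, and choose $c_\eta\in(0,\ell/2)$ such that $|U'-1|\le\eta$ and $|U''+\gamma|\le\eta\gamma$ on $[x_0-c_\eta,x_0+c_\eta]$. The constants $C_\eta$ and the $o$-terms below may depend on $\eta$, but $C$ does not.

\emph{Step 1: Upper bound.} Take an admissible strategy, with $b$ and $\Delta$ from Lemma \ref{upper}. Let
\[
\tau=\inf\{t:|m_t|\ge c_\eta\}\wedge T,\qquad\bar b=b1_{[0,\tau]}\in\B,\qquad\bar\beta=\beta1_{[0,\tau]},\qquad v=\|\bar\beta\|^2=E[m_\tau^2].
\]
By concavity and monotonicity,
\begin{equation}\label{tangent}
U(X_T)\le U(x_0+m_\tau)+U'(x_0+m_\tau)\big(m_T-m_\tau+A^b_T+\Delta\big).
\end{equation}
The term containing $m_T-m_\tau$ has mean zero. Taylor's theorem therefore gives
\[
E[U(X_T)]\le-(1-\eta)\frac\gamma2v+(1+\eta)E[A^b_T+\Delta].
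\]
Now $P(\tau<T)\le v/c_\eta^2$, and hence $\|\beta\|^2\le v+CP(\tau<T)\le C_\eta v$. Since $r\to\infty$, Lemmas \ref{upper} and \ref{tail} show that
\[
E[\Delta]+E[A^b_T-A^{\bar b}_T]\le C_\eta r^{-1/2}\,\eps r\sqrt v+E[A^b_T1_{\{\tau<T\}}]\le o(1)(v+\eps^2r^2).
\]
With $\theta=(1-2\eta)/(1+\eta)$, we obtain for small $\eps$, uniformly in the strategy,
\begin{equation}\label{mid}
E[U(X_T)]\le(1+\eta)\Big(E[A^{\bar b}_T]-\frac{\theta\gamma}2v\Big)+\eta\eps^2r^2 .
\end{equation}
Note that $\theta\bar b\in\B$ and $E[A^{\bar b}_T]-\frac{\theta\gamma}2\|\bar b\|^2=J(\theta\bar b)/\theta$. Thus \eqref{pyth}, \eqref{gap}, and $\eps^2r^2\le Cw$ yield
\begin{equation}\label{final}
E[U(X_T)]\le(1+C\eta)w-C^{-1}\big(\|\theta\bar b-b^*\|^2+\|\bar\beta-\xi\bar b\|^2\big).
\end{equation}
As $\eta$ was arbitrary, (ii) follows.

\emph{Step 2: Uniqueness.} If equality holds in (ii), both squared norms in \eqref{final} are at most $C\eta w$ for small $\eps$. Taking $b=0$ in \eqref{gap} shows $\|b^*\|^2\le2w/\gamma$. The triangle inequality now gives $\|\bar\beta-\xi b^*\|^2\le C\eta w$. In particular, $v\le Cw$ and $P(\tau<T)\to0$. Markov's inequality yields (iii) upon letting first $\eps\to0$ and then $\eta\to0$.

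\emph{Step 3: Lower bound.} We prove (i) for every family $b\in\B$ with $J(b)=w+o(w)$. By \eqref{gap}, such a family satisfies $\|b\|^2\le Cw$, and hence $E[A^b_T]\le Cw$. In the notation of Lemma \ref{lower}, let $\rho=\inf\{t:X_t\le x_0-\ell\}\wedge T$. The stopped policy is admissible. By left-continuity of $X$, its terminal wealth satisfies
\[
\widehat X=x_0+m_\rho-Z_\rho+A'_\rho\ge x_0-\ell .
\]
Let $\tau=\inf\{t:|m_t|\vee|Z_t|\ge c_\eta\}\wedge T$, so that $\tau\le\rho$. Since $E[m_T^2]\le Cw$ and $E[\sup_tZ_t^2]\le C\eps^2w$, we have $P(\tau<T)\le C_\eta w$. Lemma \ref{tail} gives $E[A^b_T-A^b_\tau]=o(w)$ and $E[(A^b_T)^2]=o(w)$. Because $J(b1_{[0,\tau]})\le w$, it also follows that
\[
\frac\gamma2\|b1_{(\tau,T]}\|^2=E[A^b_T-A^b_\tau]+J(b1_{[0,\tau]})-J(b)\le o(w).
\]
Thus $E[(m_\rho-m_\tau)^2]=o(w)$. Together with Lemma \ref{lower} and $\eps\sqrt{rw}=o(w)$, these estimates show that $\zeta=\widehat X-x_0-m_\tau$ satisfies
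\[
E[\zeta^2]=o(w),\qquad E[\zeta]\ge E[A^b_T]-o(w).
\]
For $|x-x_0|\le\ell$ and $y\ge x_0-2\ell$, we have $U(y)\ge U(x)+U'(x)(y-x)-C(y-x)^2$. This follows from Taylor's theorem if $y\le x+1$, and from monotonicity otherwise. Consequently,
\begin{equation}\label{low}
U(\widehat X)\ge m_\tau-(1+\eta)\frac\gamma2m_\tau^2+\zeta-C|m_\tau\zeta|-C\zeta^2 .
\end{equation}
As $E[m_\tau^2]\le\|b\|^2$, this gives $E[U(\widehat X)]\ge J(b)-C\eta w-o(w)$. Together with (ii), this proves (i).
\end{proof}

\subsection{Proofs of the Explicit Formulas}

By Step 3 above, a boundary yields a policy that is optimal at the leading order whenever $J(b)\sim w$.

\begin{proof}[Proof of Proposition \ref{myopic}]
Boundaries are predictable, so $J(b)=E\int_0^T(g_tb_t-\frac\gamma2b_t^2)\sigma_t^2dt$. The unique pointwise maximizer over $[0,K]$ is $K\wedge g/\gamma$. This proves the first part.

In the second part, $\pi\asymp\eps^{-\vartheta}$ after $T_1$. An interval of length $s$ contains no order with probability at most $\exp(-s\eps^{-\vartheta}/C)$, so the length of the longest $I_k$ tends to zero in probability. Hence $r\asymp\eps^{-\vartheta}$. Moreover, $R_T$ is stochastically dominated by a Poisson variable with mean $C\eps^{-\vartheta}$, which gives Assumption \ref{A2}. For small $\eps$, we have $g\le\gamma K$, and $b_t=\inf_{T_k<s<t}g_s/\gamma$ defines a boundary with
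\[
J(b)=\frac{\|g\|^2-\|g-\gamma b\|^2}{2\gamma}.
\]
On each $I_k$, $k\ge1$, the process $\eps^{\vartheta-1}g$ coincides with one of two fixed bounded continuous processes. Bounded convergence therefore gives $\|g-\gamma b\|=o(\eps^{1-\vartheta})=o(\|g\|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{renewal}]
We have $E[N]\sim nT$, and all moments of $N/n$ are bounded \cite[Section 2.5]{Gut}. Thus $r\sim pnT$, and Assumption \ref{A2} holds.

The points $(H(x),F(x))$ form the graph of a nondecreasing, right-continuous function on $[0,1]$. This function is upper semicontinuous. Therefore $\Lambda$ is continuous, with $\Lambda(0)=0$ and $\Lambda(1)=1$, and it touches the graph at the largest maximizer of $\Lambda(u)-yu$. For $y\ge0$, it follows that
\[
\nu(y):=\max_{x\in[0,\infty]}\big(F(x)-yH(x)\big)=\int_0^1(\Lambda'(u)-y)^+du,
\]
and that the maximum is attained at $\sup\{x>0:\Lambda'(H(x))\ge y\}$, where $\sup\emptyset=0$.

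Let $\mathcal G_k$ be generated by the whole path of $W$ and the first $k$ orders. It is independent of $(D_k,e_k)$. On $\{T_k<T\}$, every stopping time $\rho\in[T_k,T_{k+1}]$ has the form $T_k+(x\wedge D_k)/n$ with a $\mathcal G_k$-measurable $x$ \cite[Appendix A2]{Br}. On this event, we thus have
\begin{equation}\label{onelayer}
E[Y^z_\rho\mid\mathcal G_k]\le2\eps pF(x)-z\sigma^2H(x)/n\le2\eps p\,\nu(z/g_0).
\end{equation}
By \eqref{layer}, $w\le jE[N]$, where
\[
j=\frac{2\eps p}\gamma\int_0^{\gamma K}\nu(z/g_0)\,dz=\frac{\sigma^2}n\int_0^1h(g_0\Lambda'(u))\,du .
\]
The same splitting into layers shows that
\[
2\eps pE[f(D_0)]-\frac{\gamma\sigma^2}{2n}E\int_0^{D_0}f(x)^2dx\le j
\]
for every left-continuous nonincreasing $f$ with values in $[0,K]$, with equality for $f=K\wedge g_0(\Lambda'\circ H)/\gamma$. Comparing this $f$ with $\theta f$ as $\theta\uparrow1$ gives $2\eps pE[f(D_0)]\le2j$.

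Cutting off at $T$ can only lose the revenue from the duration that straddles $T$. As $f$ is nonincreasing, $f(D_k)$ and $1_{\{D_k\ge x\}}$ are negatively correlated for each $x$. The boundary in the theorem therefore satisfies
\begin{equation}\label{cut}
J(b)\ge jE[N]-2\eps pE[f(D_0)]\sum_{k\ge1}P(t_k<T\le t_{k+1})\ge j(E[N]-2).
\end{equation}
Hence $J(b)\sim w\sim jnT$.

Since $2\gamma h(g_0y)/g_0^2\uparrow y^2$ as $g_0\downarrow0$, monotone convergence gives $w/w_0\to\chi$. By Jensen's inequality, $\chi\ge1$, with equality if and only if $\Lambda(u)=u$. This is equivalent to $F\le H$, that is, to $E[(D_0-x)^+]\le1-F(x)$ for all $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{notice}]
Assumption \ref{A2} does not involve the filtration, and $W$ remains a Brownian motion. Theorem \ref{main} thus applies in all three cases. Note that $w_{\rm P}=\eps Kd\,\alpha^{(1)}\alpha^{(2)}T$, and that
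\begin{equation}\label{psi}
\max_{0\le y\le K}\Big(2\eps qy-\frac\gamma2\sigma^2xy^2\Big)=q\eps K\,\psi\Big(\frac x{qd}\Big),\qquad\psi(u)=\begin{cases}2-u,&u\le1,\\1/u,&u\ge1,\end{cases}
\end{equation}
for $q,x>0$. The maximizer is $K(1\wedge qd/x)$.

(i) On $I_k$, $k\ge1$, the intensity of $R$ equals $\alpha$ if order $k+1$ is a reversal, and zero otherwise. The first case has probability $2\alpha^{(1)}\alpha^{(2)}/\alpha^2$, independently of the arrival times. For small $\eps$, Proposition \ref{myopic} gives $w=2w_{\rm P}E[T-T_1]/T$.

(ii) The investor knows which interval is the last one, and it yields no revenue. On any other $I_k$, $k\ge1$, monotonicity bounds the left-hand side of \eqref{layer} by its value for the constant position $b_{T_{k+1}}$. By left-continuity, this position depends only on $W$, the arrival times, and the first $k$ sides. If order $k$ is of type $i$, the next one is a reversal with conditional probability $q_i=1-\alpha^{(i)}/\alpha$. It is therefore optimal to hold the maximizer in \eqref{psi} with $q=q_i$ and $x=T_{k+1}-T_k$. This gives
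\[
w=\sum_{i=1}^2\alpha^{(i)}\int_0^T(T-x)\,\alpha e^{-\alpha x}\,q_i\eps K\psi\Big(\frac x{q_id}\Big)dx\sim\eps Kd\,T\log\frac1{\alpha d}\ \sum_{i=1}^2\alpha^{(i)}\alpha q_i^2 .
\]
The last sum equals $\alpha^{(1)}\alpha^{(2)}$, and $\alpha d\asymp\eps^{1-\vartheta}$.

(iii) Extend $b\in\B$ by zero beyond $T$, and let $t_k$ be the uncut arrival times. Condition on $t_k<T$ and on the side of order $k$, and let $\alpha'$ be the rate on the opposite side. We bound the expectation of the left-hand side of \eqref{layer}. By monotonicity and \eqref{psi}, the event $\{t_{k+1}-t_k\le\delta\}$ contributes at most
\[
\alpha'\int_0^\delta e^{-\alpha x}\,\eps K\psi(x/d)\,dx .
\]
On its complement, the next order is announced at the stopping time $\tau=(t_{k+1}-\delta)\vee t_k$. The contribution after $\tau$ is nonpositive unless that order is a reversal. In that case it is at most $f(b_\tau)$, where $f(y')=\max_{0\le y\le y'}(2\eps y-\frac\gamma2\sigma^2\delta y^2)$. Announcements on the opposite side have intensity $\alpha'$ in the enlarged filtration, and $E[\tau-t_k]=e^{-\alpha\delta}/\alpha$. The complement therefore contributes at most
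\[
E\int_{t_k}^\tau\Big(\alpha'f(b_t)-\frac\gamma2\sigma^2b_t^2\Big)dt\le\frac{e^{-\alpha\delta}}\alpha\max_{y\ge0}\Big(2\eps\alpha'y-\frac\gamma2\sigma^2(1+\alpha'\delta)y^2\Big)=\frac{e^{-\alpha\delta}}\alpha\,\frac{\eps Kd\,(\alpha')^2}{1+\alpha'\delta}.
\]
The maximizer is $y_0$ from \eqref{y0}, and $y_0\le K\alpha d\le K$. On average, there are $\alpha^{(i)}T$ orders of type $i$. Summing gives $w\le\Psi w_{\rm P}$, where
\[
\Psi=2\int_0^{\delta/d}e^{-\alpha d\cdot u}\psi(u)\,du+\frac{e^{-\alpha\delta}}\alpha\sum_{i=1}^2\frac{\alpha^{(i)}}{1+\alpha^{(i)}\delta}.
\]
The boundary described after the theorem attains both bounds, except for the revenue from the duration that straddles $T$. The expected number of such durations with length in $dx$ is $\alpha^2(x\wedge T)e^{-\alpha x}dx$, and the position is at most $Kd(\alpha+1/x)$. The loss is thus at most $4\eps Kd\alpha=o(w_{\rm P})$.

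It remains to show $\Psi\sim\Phi(c)$ for $c=(\delta\wedge\alpha^{-1})/d$. Note that $\Phi(c)=1+2\int_0^c\psi(u)\,du\ge1$. The second summand of $\Psi$ lies between $(1-2\alpha\delta)^+$ and $1$. Together with $u\psi(u)\le1$, this gives
\[
|\Psi-\Phi(c)|\le C(\alpha\delta\wedge1)=C\alpha d\,c .
\]
If $c\le(\alpha d)^{-1/2}$, the right-hand side is at most $C\sqrt{\alpha d}\to0$. Otherwise it is at most $C$, while $\Phi(c)\ge\log(1/\alpha d)\to\infty$.
\end{proof}

\section{Price Impact of Clustered Orders}

The index policy exploits that a position can be unwound at the quote at which it was acquired. This fails if incoming orders move prices against the investor. To see how much of the gain from clustering survives, we equip the renewal model with the price impact of \cite[Section 5]{KMK}:
\[
dS_t=S_{t-}\big(\sigma\,dW_t-\kappa\eps\,dN^{(1)}_t+\kappa\eps\,dN^{(2)}_t\big),\qquad0<\kappa<1\wedge2p .
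\]
At an order time, limit orders and left jumps of $M^B,M^S$ are executed at the old quotes, and right jumps at the new ones. The monetary position is now $\beta_t=\varphi_tS_{t-}$. Let $y_\kappa>0$ be the unique solution of
\[
\int_0^1(\Lambda'(u)-y_\kappa)^+du=\frac\kappa{2p},\qquad\text{and set}\quad\chi_\kappa=\int_0^1(\Lambda'(u)\wedge y_\kappa)^2du,\quad K_\kappa=\frac{g_0y_\kappa}\gamma .
\]

\begin{theorem}
In the renewal model with price impact, and under Assumption \ref{A3}, the supremum of $E[U(X_T)]$ over admissible strategies is $U(x_0+\chi_\kappa w_0)+o(w_0)$. Up to $o(w_0)$, it is attained by the policy with boundary
\[
b_t=K_\kappa\wedge g_0\Lambda'(H(n(t-T_k)))/\gamma,\qquad t\in I_k,\ k\ge1,
\]
where $K$ is replaced by $K_\kappa/(1-\kappa\eps)$ in \eqref{L}, and $S$ by $S_-$ in \eqref{L}--\eqref{phi}.
\end{theorem}

Price impact therefore leaves the shape of the boundary unchanged, but caps it. Since $\int_0^1(\Lambda'\wedge y_\kappa)\,du=1-\kappa/2p$, we have $\chi_\kappa\ge(1-\kappa/2p)^2$, with equality if and only if $\Lambda'(1)\ge1-\kappa/2p$. The lower bound is the value for exponential durations. For $p=1/2$, it is the factor $(1-\kappa)^2$ implied by \cite{KMK}. Hence, the gain from clustering is eliminated exactly if $\kappa\ge2p(1-\Lambda'(1))$.

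\begin{proof}
We use the notation of Section 4. Here $w_0\asymp\eps^2r^2$, and $2\eps pg_0E[N]/\gamma\sim2w_0$. For $y\le y_\kappa$, we have $\nu(y)-\kappa/2p=\int_0^1(\Lambda'\wedge y_\kappa-y)^+du$. Thus
\begin{equation}\label{chi}
\chi_\kappa=2\int_0^\infty\Big(\nu(y)-\frac\kappa{2p}\Big)^+dy,
\end{equation}
which is continuous in $\kappa>0$.

\emph{Step 1: Pathwise bound.} Take an admissible strategy, define $b$ as in Lemma \ref{upper}, and set $q_k=\xi_k\beta_{T_k+}$. At $T_k$, the price jump, the fill, and the subsequent market order change wealth, valued at the mid price, by
\[
\eps S_{T_k-}\big((1-\kappa)L_k-\kappa\xi_k\varphi_{T_k}\big)-\eps S_{T_k}(M_{T_k+}-M_{T_k})\le(1-\kappa)\eps q_k-\eps\xi_k\beta_{T_k}+C\eps^2 .
\]
Here we used $S_{T_k}\ge(1-\kappa)S_{T_k-}$. Hence \eqref{dec} holds with $\Pi_k-\kappa\eps q_k+C\eps^2$ in place of $\Pi_k$ for $k\ge1$. Nothing changes between orders, so the bounds on $\Pi_k$ remain valid with $Z=\eps\int\xi\beta\sigma\,dW$.

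If $q_k\ge0$, then $q_k=b_{T_k+}$. If $q_k<0$, then $b=0$ on $I_k$, and we let $u\downarrow T_k$ in \eqref{rev}. In this case, \eqref{rev} may also be used for $k=N$, because \eqref{dec} holds for either choice of the sign $\xi_{N+1}$. Summing, we obtain
\[
X_T\le x_0+m_T+A^b_T-\kappa\eps\sum_{k=1}^Nb_{T_k+}+\eps\sum_{k=1}^N(\kappa-2e_k)q_k^-+\Delta,
\]
where $\Delta\ge0$ and $E[\Delta]\le C\eps\sqrt r\,\|\beta\|+C\eps^2r$. The last term is $o(w_0)$.

\emph{Step 2: Upper bound.} Use this estimate in \eqref{tangent}, bounding $U'(x_0+m_\tau)$ by $1+\eta$ for the gains and by $1-\eta$ for the losses. Since $e_k$ is independent of $\mathcal G_k$, the terms containing $q_k^-$ have nonpositive mean once $(1+\eta)\kappa\le2(1-\eta)p$. The derivation of \eqref{mid} now gives, with $\kappa'=\kappa(1-\eta)/(1+\eta)$,
\[
E[U(X_T)]\le(1+\eta)\Big(E\Big[A^{\bar b}_T-\kappa'\eps\sum_{k=1}^N\bar b_{T_k+}\Big]-\frac{\theta\gamma}2\|\bar b\|^2\Big)+C\eta w_0 .
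\]
Split $\bar b$ into layers as in \eqref{layer}, with $\theta\gamma$ in place of $\gamma$. Layer $z$ on $I_k$ now yields $Y^z_{\rho^z}-\kappa'\eps1_{\{\rho^z>T_k\}}$. By \eqref{onelayer}, its conditional mean is at most $(2\eps p\,\nu(z/g_0)-\kappa'\eps)^+$. Integrating and using \eqref{chi}, we find
\[
E[U(X_T)]\le\frac{1+\eta}\theta\chi_{\kappa'}w_0+C\eta w_0+o(w_0).
\]
Now let $\eta\to0$.

\emph{Step 3: Lower bound.} Let $b$ be the boundary in the theorem. Since $K_\kappa=O(\sqrt{w_0})$, the policy is admissible. Its limit orders are nonnegative, and each fill leaves a position of size at least $K_\kappa$ at the new mid price. The proof of Lemma \ref{lower} applies, with $m$ as before and $Z=\eps\int|\beta|\sigma\,dW$, except that each price jump causes an additional loss of $\kappa\eps K_\kappa(1+O(\eps))$. In particular, the stopped terminal wealth $\widehat X$ is at least $x_0-2\ell$.

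Both $A^b_T$ and the sum of these losses are at most $C\eps K_\kappa N$, which is $O(w_0)$ in $L^2$. Moreover, $E[\sup_t(m_t^2+Z_t^2)]\le Cw_0$. Let $\rho$ be the time at which the policy stops, and $\tau=\inf\{t:|m_t|\ge c_\eta\}\wedge\rho$. Then $P(\tau<T)\to0$, and hence $E[(m_\rho-m_\tau)^2]\le CK_\kappa^2P(\tau<T)=o(w_0)$. It follows that $\zeta=\widehat X-x_0-m_\tau$ satisfies
\[
E[\zeta^2]=o(w_0),\qquad E[\zeta]\ge E[A^b_T]-\kappa\eps K_\kappa E[N]-o(w_0).
\]
By \eqref{low}, $E[U(\widehat X)]\ge J(b)-\kappa\eps K_\kappa E[N]-C\eta w_0-o(w_0)$. Finally, \eqref{cut} with $K_\kappa$ in place of $K$ gives
\[
J(b)-\kappa\eps K_\kappa E[N]\ge\frac{2\eps pg_0E[N]}\gamma\int_0^{y_\kappa}\Big(\nu(y)-\frac\kappa{2p}\Big)dy-o(w_0)=\chi_\kappa w_0-o(w_0).
\]
As $\eta$ was arbitrary, the theorem follows.
\end{proof}

\end{document}
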